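# Understanding Teaching with Imperfect Knowledge via a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In machine teaching, a teacher looks for a small set of examples that brings a learner close to a target. Devidze et al. [2020] proved four theorems about a teacher who plans with an inaccurate model: teaching tolerates a noisy prior, limited labels, and noisy features, but it does not tolerate a wrong learning rate. We ask how little is needed to prove these results. We show that all six bounds in the three positive theorems come from one elementary inequality, with the error and size bounds obtained by exchanging the roles of teacher and learner. The same exchange yields both parts of the negative theorem from one instance. The shorter proofs also improve two of the error bounds and need fewer assumptions.

## 1 Introduction

Machine teaching concerns the choice of training examples by a teacher who already knows what is to be learned [Goldman and Kearns, 1995]. A motivating application is teaching people to classify images. For this purpose, Singla et al. [2014] model the learner as holding a weight on each hypothesis and discounting the hypotheses that an example contradicts. Finding a short curriculum then becomes a covering problem.

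In practice, the inputs to this problem are estimates. Devidze et al. [2020] examined four sources of inaccuracy and measured how each affects the learner's error and the size of the teaching set. Their main result consists of four two-part theorems, and each of the eight parts has its own calculation.

### 1.1 Our approach and contributions

We address the following question: *Is there one short reason behind these guarantees?*

Our answer is that nonnegative numbers with $w\le cw'$ and $e\le e'+\gamma$ satisfy
$$
we\;\le\;we'+\gamma w\;\le\;c\,w'e'+\gamma w. \tag{1}
$$
Here $w$ is the score of a hypothesis and $e$ is its error. The primed and unprimed quantities belong to the teacher and the learner, in either order. Our contributions are as follows, with theorems numbered as in [Devidze et al., 2020].

- Summing (1) over hypotheses bounds the learner's error in one order and the teaching set size in the other (Section 2).
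- The theorem on noisy priors follows by substitution. Both failures under a wrong learning rate come from one instance, whose optimal teaching sets need not be computed (Section 3).
- The theorems on limited labels and noisy features also follow by substitution, with better error bounds. For limited labels, $(\epsilon Q_{\max}+\delta_2)/Q_0(h^*)$ improves to $\epsilon+\delta_2$ (Section 4).

### 1.2 Related work on robust machine teaching

The only earlier proofs of these theorems that we know are those of Devidze et al. [2020]. We take our definitions from that paper. Its appendix also contains the bounds on score ratios that we use, and the strategy of bounding size by showing that a reference set is feasible for the teacher. The surrogate objective and its relation to the learner's error are due to Singla et al. [2014]. Inequality (1) is a routine change-of-measure estimate, and the fact that bounds on an unnormalized prior survive updating is classical [DeRobertis and Hartigan, 1981]. Our contribution is to reduce all the guarantees to this one estimate and to give a symmetric counterexample.

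Other work studies neighboring questions: misspecified priors in active learning [Cuong et al., 2016], greedy covering with an approximate objective [Crawford et al., 2019], interactive teaching of an unknown learner [Dasgupta et al., 2019], and learners whose consistency checks are unreliable [Telle et al., 2026]. Our proofs do not invoke any cited result.

## 2 Problem Formulation

This section recalls the model of Devidze et al. [2020] and states the lemma behind all the positive results.

### 2.1 Teaching task and representation

Let $\mathcal X$ be a finite set of instances with feature map $\phi:\mathcal X\to\mathbb R^d$. Let $\mathcal Z$ consist of these instances together with their true labels in $\{-1,+1\}$. Each hypothesis in a finite class $\mathcal H$ predicts a label from a feature vector. We write $m(h,S)$ for the number of mistakes of $h$ on $S\subseteq\mathcal Z$, and $\mathrm{err}(h)=m(h,\mathcal Z)/|\mathcal Z|$. The target $h^*\in\mathcal H$ makes no mistakes.

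### 2.2 Learner model

The learner has a prior distribution $Q_0$ on $\mathcal H$ and a learning rate $\eta\in(0,1]$. Put $q=Q_0(h^*)>0$, and let $Q_{\min}$ and $Q_{\max}$ be the extreme values of $Q_0$. After seeing $S$, the learner gives $h$ the score
$$
Q(h|S)=Q_0(h)(1-\eta)^{m(h,S)}, \tag{2}
$$
where $0^0=1$, and draws a hypothesis with probability proportional to its score. The expected error is therefore
$$
\mathrm{Err}(S)=\frac{R(S)}{W(S)},\qquad R(S)=\sum_h Q(h|S)\,\mathrm{err}(h),\qquad W(S)=\sum_h Q(h|S).
$$
No score increases and the score of $h^*$ stays fixed, so $q\le W(S)\le1$.

### 2.3 Teaching with perfect knowledge

The surrogate objective is $F(S)=R(\emptyset)-R(S)$, and the teacher is required to reach $F(S)\ge R(\emptyset)-\epsilon q$. Equivalently, the teacher solves
$$
\min_{S\subseteq\mathcal Z}|S|\quad\text{s.t.}\quad R(S)\le\epsilon q. \tag{3}
$$
We denote a solution by $\mathrm{Opt}_\epsilon$.

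### 2.4 Teaching with imperfect knowledge

An imperfect teacher works with $(\widetilde Q_0,\widetilde\eta,\widetilde{\mathcal Z},\widetilde h^*,\widetilde\phi,\mathcal H)$, where $\widetilde{\mathcal Z}\subseteq\mathcal Z$. Tildes mark quantities computed from this tuple, and $\widetilde q=\widetilde Q_0(\widetilde h^*)$. In each setting below, the components not mentioned are exact. This teacher solves
$$
\min_{S\subseteq\widetilde{\mathcal Z}}|S|\quad\text{s.t.}\quad\widetilde R(S)\le\epsilon\widetilde q, \tag{4}
$$
and we denote a solution by $\widetilde{\mathrm{Opt}}_\epsilon$. An infeasible problem has optimal size $\infty$. Upper bounds on error apply whenever (4) has a solution.

Success is measured in two ways. Measure M.1 asks that $\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)=O(\epsilon)$. Measure M.2 asks that $|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_{\hat\epsilon}|$ for some $\hat\epsilon=\Theta(\epsilon)$. The theorems give explicit bounds for both.

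### 2.5 Comparing the two views

**Lemma 1.** *Let $a,b,\gamma\ge0$, and suppose that $|\widetilde{\mathrm{err}}(h)-\mathrm{err}(h)|\le\gamma$ for all $h$.*

1. *If $S$ is feasible for (4) and $Q(\cdot|S)\le a\,\widetilde Q(\cdot|S)$, then $\mathrm{Err}(S)\le a\epsilon\widetilde q/W(S)+\gamma$.*
2. *Let $S=\mathrm{Opt}_{\hat\epsilon}$, where $b\hat\epsilon q+\gamma\le\epsilon\widetilde q$. If some $S'\subseteq\widetilde{\mathcal Z}$ with $|S'|=|S|$ satisfies $\widetilde Q(\cdot|S')\le b\,Q(\cdot|S)$, then $|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_{\hat\epsilon}|$.*

Complete proofs of the lemma and the four theorems appear in the Appendix.

## 3 Imperfect Knowledge about the Dynamics

We begin with a teacher who knows the task but misjudges one of the learner's two parameters.

### 3.1 Noise in the prior

**Definition 1** ($\Delta_{Q_0}$-imperfect). For $\Delta_{Q_0}=(\delta_1,\delta_2)$ with nonnegative entries, the teacher is $\Delta_{Q_0}$-imperfect if $(1-\delta_1)Q_0\le\widetilde Q_0\le(1+\delta_2)Q_0$ pointwise.

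**Theorem 1.** *For every $\epsilon\ge0$, a $\Delta_{Q_0}$-imperfect teacher satisfies the following.*

1. *$\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)\le\epsilon\,\dfrac{1+\delta_2}{1-\delta_1}$, where $\delta_1<1$ so that the bound is meaningful.*
2. *$|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_{\hat\epsilon}|$ for $\hat\epsilon=\epsilon\,\dfrac{1-\delta_1}{1+\delta_2}$.*

### 3.2 Noise in the learning rate

**Definition 2** ($\Delta_\eta$-imperfect). For $\Delta_\eta=(\delta)$, the teacher is $\Delta_\eta$-imperfect if $\widetilde\eta\in(0,1]$ and $|\widetilde\eta-\eta|\le\delta$.

**Theorem 2.** *Fix $\epsilon\ge0$ and $\eta,\widetilde\eta\in(0,1]$.*

1. *Suppose $\widetilde\eta>\eta$, and either $\epsilon>0$ or $\widetilde\eta=1$. Then there is a problem setting in which (4) is feasible and $\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)\ge1/2$.*
2. *Suppose $\widetilde\eta<\eta$. Then for every $\hat\epsilon>0$ there is a problem setting in which $|\widetilde{\mathrm{Opt}}_\epsilon|>|\mathrm{Opt}_{\hat\epsilon}|$. Both sizes are finite if $\epsilon>0$.*

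The two rates may be arbitrarily close. Hence both failures occur among $\Delta_\eta$-imperfect teachers for every $\epsilon\ge0$ and $\delta>0$. This is the original theorem, with a strict inequality in its second part.

The original wording also allows $\delta=0$, which has to be excluded. Indeed, if $\widetilde\eta\le\eta$, then Lemma 1 with $a=1$ and $\gamma=0$ gives error at most $\epsilon$. Likewise, if $\widetilde\eta\ge\eta$, then taking $b=1$ gives $|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_\epsilon|$. The restriction at $\epsilon=0$ is also necessary: if $\widetilde\eta<1$, feasibility forces every hypothesis of positive prior to have zero error.

## 4 Imperfect Knowledge about Representation

We now turn to a teacher who knows $Q_0$ and $\eta$ but has an inaccurate description of the task. This teacher chooses any target $\widetilde h^*\in\arg\min_h\widetilde{\mathrm{err}}(h)$. All noise parameters below are nonnegative.

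### 4.1 Limited ground truth labels

Here the teacher has a random sample $\widetilde{\mathcal Z}\subseteq\mathcal Z$, and $\widetilde{\mathrm{err}}$ is the error on that sample.

**Definition 3** ($\delta$-perturbed, $\lambda$-smooth). A $\delta$-perturbed version of $S\subseteq\mathcal Z$ is a set of examples matched bijectively to $S$, such that matched examples have equal labels and feature vectors within Euclidean distance $\delta$. The setting is $\lambda$-smooth if, in any such matching, each hypothesis changes its prediction on at most $\lambda\delta$ pairs.

As in [Devidze et al., 2020], the perturbed version may be another subset of $\mathcal Z$, or $S$ itself under a different feature map. A matched pair contributes equally to the two mistake counts unless the prediction changes, so these counts differ by at most $\lambda\delta$. By (2), for $\eta<1$, the scores of a hypothesis on the two sets are within a factor
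$$
\kappa(\delta)=(1-\eta)^{-\lambda\delta}\ge1 \tag{5}
$$
of each other. This is our only use of smoothness.

**Definition 4** ($\Delta_{\mathcal Z}$-imperfect). For $\Delta_{\mathcal Z}=(\delta_1,\delta_2,\delta_3)$, the teacher is $\Delta_{\mathcal Z}$-imperfect if, with probability at least $1-\delta_1$, both of the following hold:

- $|\widetilde{\mathrm{err}}(h)-\mathrm{err}(h)|\le\delta_2$ for all $h$;
- every $S\subseteq\mathcal Z$ with $|S|\le|\widetilde{\mathcal Z}|$ has a $\delta_3$-perturbed version inside $\widetilde{\mathcal Z}$.

**Theorem 3.** *For every $\epsilon\ge0$, a $\Delta_{\mathcal Z}$-imperfect teacher satisfies the following with probability at least $1-\delta_1$.*

1. *$\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)\le\epsilon+\delta_2\le\dfrac{\epsilon Q_{\max}+\delta_2}{q}$.*
2. *Suppose the setting is $\lambda$-smooth and $\eta<1$, and put $\hat\epsilon=\dfrac{\epsilon Q_{\min}-\delta_2}{\kappa(\delta_3)\,q}$. If $|\widetilde{\mathcal Z}|\ge|\mathrm{Opt}_{\hat\epsilon}|$, then $|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_{\hat\epsilon}|$.*

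The rightmost expression in part 1 is the original error bound. The condition on $|\widetilde{\mathcal Z}|$ is the original assumption of a sufficiently large sample, as made precise in the original proof.

We use the second condition of Definition 4 only for $S=\mathrm{Opt}_{\hat\epsilon}$, as does the original proof. This matters because the full condition fails whenever $0<|\widetilde{\mathcal Z}|<|\mathcal Z|$ and both labels occur. In that case, two subsets of size $|\widetilde{\mathcal Z}|$ have different numbers of positive labels, and they cannot both be matched to $\widetilde{\mathcal Z}$.

### 4.2 Noise in the feature embedding

**Definition 5** ($\Delta_\phi$-imperfect). For $\Delta_\phi=(\delta_1,\delta_2)$, the teacher is $\Delta_\phi$-imperfect if $\|\widetilde\phi(x)-\phi(x)\|_2\le\delta_1$ for all $x$ and $|\widetilde{\mathrm{err}}(h)-\mathrm{err}(h)|\le\delta_2$ for all $h$.

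**Theorem 4.** *Suppose the setting is $\lambda$-smooth and $\eta<1$, and put $\kappa=\kappa(\delta_1)$. For every $\epsilon\ge0$, a $\Delta_\phi$-imperfect teacher satisfies the following.*

1. *$\mathrm{Err}(\widetilde{\mathrm{Opt}}_\epsilon)\le\dfrac{\kappa\epsilon Q_{\max}}{q}+\delta_2\le\dfrac{\kappa\,(\epsilon Q_{\max}+\delta_2)}{q}$.*
2. *$|\widetilde{\mathrm{Opt}}_\epsilon|\le|\mathrm{Opt}_{\hat\epsilon}|$ for $\hat\epsilon=\dfrac{\epsilon Q_{\min}-\delta_2}{\kappa\,q}$.*

Again, the rightmost expression in part 1 is the original error bound. The original theorem also assumes $\widetilde{\mathrm{err}}(\widetilde h^*)=0$, which is not needed.

The bounds of Theorems 3 and 4 give success under M.1 and M.2 when, for example, $\delta_2\le\epsilon Q_{\min}/2$ with $Q_{\min}>0$. The notation $O(\epsilon)$ in the original statements needs some such reading, because the additive term cannot be removed.

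To see this, take $\mathcal X=\{-1,1\}$ with $\phi(x)=x$ and both labels positive. Let $\mathcal H$ consist of $h^*\equiv+1$ and $\mathrm{sign}$. This setting is $2$-smooth. A teacher who has only the example at $1$, or who uses $\widetilde\phi\equiv1$, meets the relevant definition with $\delta_2=1/2$ and perturbation distance $2$. Such a teacher sees no errors and shows no examples, whatever $\epsilon$ is. The learner's error is $Q_0(\mathrm{sign})\,\delta_2$, which can be arbitrarily close to $\delta_2$. Thus our coefficient $1$ on $\delta_2$ is optimal in both theorems.

## 5 Comparison with the Original Proofs

**Positive results.** Six separate derivations are replaced by (1) and the following substitutions in Lemma 1.

| Imperfection | $a$ | $b$ | $\gamma$ | $S'$ | Lower bound on $W(S)$ |
|---|---|---|---|---|---|
| Prior | $1/(1-\delta_1)$ | $1+\delta_2$ | $0$ | $S$ | $q$ |
| Labels | $1$ | $\kappa(\delta_3)$ | $\delta_2$ | perturbed version of $S$ | $\widetilde q$ |
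| Features | $\kappa(\delta_1)$ | $\kappa(\delta_1)$ | $\delta_2$ | $S$ | $q$ |

The original proof of Theorem 1 compares two normalized posteriors and then appeals to the stopping guarantee for a teacher with perfect knowledge. Neither step is needed here. The sharper error bounds require no further machinery, since the term $\gamma w$ in (1) sums to $\gamma W(S)$ and the normalizer cancels.

**Negative result.** The original proof uses a two-hypothesis class, which we keep. It tunes that class twice, with two logarithmic thresholds, and relies on exact optimal sizes. We use one choice of prior and the fact that a geometric sequence with ratio below $1$ tends to zero. This also covers learning rates equal to $1$ and the case $\epsilon=0$.

## 6 Conclusions

The error and size guarantees for an imperfect teacher are two readings of the same comparison. A noisy prior or a smooth perturbation changes each score by a bounded factor, and (1) turns that factor into both guarantees. A wrong learning rate changes a score by a factor exponential in the number of mistakes, and this produces both failures.

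## References

[Crawford et al., 2019] V. G. Crawford, A. Kuhnle, and M. T. Thai. Submodular cost submodular cover with an approximate oracle. arXiv:1908.00653, 2019.

[Cuong et al., 2016] N. V. Cuong, N. Ye, and W. S. Lee. Robustness of Bayesian pool-based active learning against prior misspecification. arXiv:1603.09050, 2016.

[Dasgupta et al., 2019] S. Dasgupta, D. Hsu, S. Poulis, and X. Zhu. Teaching a black-box learner. In *ICML*, pages 1547–1555, 2019.

[DeRobertis and Hartigan, 1981] L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

[Devidze et al., 2020] R. Devidze, F. Mansouri, L. Haug, Y. Chen, and A. Singla. Understanding the power and limitations of teaching with imperfect knowledge. In *IJCAI*, pages 2647–2654, 2020. Version with proofs: arXiv:2003.09712.

[Goldman and Kearns, 1995] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

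[Singla et al., 2014] A. Singla, I. Bogunovic, G. Bartók, A. Karbasi, and A. Krause. Near-optimally teaching the crowd to classify. In *ICML*, 2014.

[Telle et al., 2026] J. A. Telle, B. Håvardstun, and J. Hernandez-Orallo. Teaching and learning under deductive errors. arXiv:2605.13384, 2026.

## Appendix

### A Proof of Lemma 1

**First part.** Sum (1) over $h$, with the learner's scores and errors unprimed and $c=a$:
$$
R(S)\le a\widetilde R(S)+\gamma W(S)\le a\epsilon\widetilde q+\gamma W(S).
$$
Divide by $W(S)$.

**Second part.** Exchange the roles and take $c=b$. Since $\widetilde W(S')\le1$,
$$
\widetilde R(S')\le bR(S)+\gamma\widetilde W(S')\le b\hat\epsilon q+\gamma\le\epsilon\widetilde q.
$$
Thus $S'$ is feasible for (4), and $|\widetilde{\mathrm{Opt}}_\epsilon|\le|S'|=|S|$. ∎

When applying the second part, we may assume that $\mathrm{Opt}_{\hat\epsilon}$ exists, since otherwise the size bound is trivial.

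### B Proof of Theorem 1

Here $\gamma=0$. Multiplying Definition 1 by $(1-\eta)^{m(h,S)}$ gives $(1-\delta_1)Q(h|S)\le\widetilde Q(h|S)\le(1+\delta_2)Q(h|S)$.

**First part.** Apply Lemma 1 with $a=1/(1-\delta_1)$, and use $\widetilde q\le(1+\delta_2)q\le(1+\delta_2)W(S)$.

**Second part.** Apply Lemma 1 with $S'=S$ and $b=1+\delta_2$, noting that $b\hat\epsilon q=\epsilon(1-\delta_1)q\le\epsilon\widetilde q$. ∎

### C Proof of Theorem 2

Let $0\le u<v<1$ be the numbers $1-\eta$ and $1-\widetilde\eta$ in increasing order. Call the view with factor $u$ *fast* and the other view *slow*. For $k\ge1$, take at least $k$ instances, $\mathcal H=\{h^*,-h^*\}$, and prior odds
$$
Q_0(-h^*)/Q_0(h^*)=(1+\epsilon)v^{-k}.
$$
Every example multiplies the odds by $u$ in the fast view and by $v$ in the slow view. As $\mathrm{err}(-h^*)=1$, a set is feasible in a view exactly when its odds in that view are at most the tolerance. We have two facts.

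- After at most $k$ examples, the slow odds are at least $1+\epsilon$.
- After $k$ examples, the fast odds are $(1+\epsilon)(u/v)^k$. This tends to $0$ as $k\to\infty$, and equals $0$ if $u=0$.

**First part.** The teacher's view is fast. Choose $k$ so that the fast odds are at most $\epsilon$. The teacher then uses at most $k$ examples, so the true odds $o$ are at least $1$. The learner's error is $o/(1+o)\ge1/2$.

**Second part.** The true view is fast. Choose $k$ so that the fast odds are at most $\hat\epsilon$. Then $|\mathrm{Opt}_{\hat\epsilon}|\le k<|\widetilde{\mathrm{Opt}}_\epsilon|$. If $\epsilon>0$, taking enough instances makes (4) feasible, because $v<1$. ∎

### D Proof of Theorem 3

Work on the event in Definition 4, so that $\gamma=\delta_2$. The two views have identical scores on subsets of $\widetilde{\mathcal Z}$.

**First part.** Since $h^*$ makes no mistakes on $\widetilde{\mathcal Z}$, neither does the minimizer $\widetilde h^*$. Hence $W(S)\ge Q(\widetilde h^*|S)=\widetilde q$ for $S\subseteq\widetilde{\mathcal Z}$, and Lemma 1 with $a=1$ gives error at most $\epsilon+\delta_2$. The remaining inequality follows from $q\le Q_{\max}\le1$.

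**Second part.** Let $S'\subseteq\widetilde{\mathcal Z}$ be a $\delta_3$-perturbed version of $\mathrm{Opt}_{\hat\epsilon}$. By (5), Lemma 1 applies with $b=\kappa(\delta_3)$, since $b\hat\epsilon q+\delta_2=\epsilon Q_{\min}\le\epsilon\widetilde q$. ∎

### E Proof of Theorem 4

Here $\gamma=\delta_2$. Replacing $\phi$ by $\widetilde\phi$ is a $\delta_1$-perturbation of any set $S$. By (5), the scores $Q(h|S)$ and $\widetilde Q(h|S)$ are therefore within a factor $\kappa$ of each other.

**First part.** Apply Lemma 1 with $a=\kappa$, and use $\widetilde q\le Q_{\max}$ and $W(S)\ge q$. The remaining inequality follows from $\kappa\ge1\ge q$.

**Second part.** Apply Lemma 1 with $S'=S$ and $b=\kappa$, noting that $b\hat\epsilon q+\delta_2=\epsilon Q_{\min}\le\epsilon\widetilde q$. ∎
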